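\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{The Cost of Minimum Bases over Arbitrary Commutative Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boldi, Velarde and Makse proved that a finite graph labelled on a commutative monoid has a unique minimum base. We give their theorem a tight quantitative form. For a graph with $n$ nodes, $m$ arcs and in-degrees at most $d$, the minimum base can be computed deterministically in time $O((n+m)\log n)$, using $O(m\log d)$ additions and $O(m+n\log n)$ comparisons of monoid elements. No cancellation law is needed; in this generality, the best proved time bound was $O((n+m)\log n\log m)$. We also show that $\Omega(m\log d)$ additions are necessary for every algorithm that uses the monoid as a black box, even if it is randomized, compares for free and does not work by partition refinement. The worst-case number of monoid operations is thus $\Theta(nd\log d+n\log n)$ for all $2\le d\le n$.
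\end{abstract}

\section{Introduction and Motivations}

The minimum base of a graph is its smallest image under a fibration~\cite{BV}. Boldi, Velarde and Makse~\cite{BVM} recently extended this notion to graphs labelled on a commutative monoid $M$. Their main theorem says that the minimum base exists and is unique, together with the fibration onto it. The base is the quotient by the coarsest equitable partition, which (after reversing the arcs) is also known as weighted bisimilarity of monoid-labelled transition systems~\cite{GS,WDMS}.

How much does it cost to find it? For unlabelled graphs with $n$ nodes and $m$ arcs, time $O((n+m)\log n)$ suffices, by the smaller-half method of Hopcroft~\cite{Hop} and Paige and Tarjan~\cite{PT}. The same is true for numerical weights~\cite{VF} and for cancellative monoids~\cite{DMSW,WDMS}. A remark following the main theorem of~\cite{BVM} asserts, without proof, a bound of this order for every monoid with constant-time equality tests. There are two obstacles. First, equality tests are not enough: a black-box algorithm may need quadratically many of them even when $m=n$ (Proposition~\ref{prop:equality}). We therefore assume, as the weighted algorithms just cited do, that labels can be sorted. Second, those algorithms recover the weight of a complement by cancellation, which is not available for maxima, minima, unions or saturating sums.

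To our knowledge, the best bound proved for arbitrary monoids is $O((n+m)\log n\log m)$, due to Deifel, Milius, Schr\"oder and Wi{\ss}mann~\cite{DMSW,WDMS}. For $([0,1],\max,0)$, Nguyen and Tran~\cite{NT} obtain $O((m\log l+n)\log n)$, where $l$ is the number of distinct labels. The generic algorithm of Jacobs and Wi{\ss}mann~\cite{JW} pays an extra factor equal to the maximum degree. On the other side, the $\Omega((n+m)\log n)$ lower bounds of Berkholz, Bonsma and Grohe~\cite{BBG} and of Groote, Martens and de~Vink~\cite{GMV} apply only to algorithms that proceed by partition refinement, with a prescribed cost for each step.

\smallskip
We determine the number of monoid operations that the problem requires. Theorem~\ref{thm:upper} removes the extra logarithm from the running time for every commutative monoid, and uses only $O(m\log d)$ additions, where $d$ bounds the in-degrees. Theorem~\ref{thm:lower} shows that this number of additions is optimal at every density, with no restriction on the strategy of the algorithm.

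Our algorithm follows the scheme of~\cite{PT}, and it stores partial sums in balanced trees as in~\cite{WDMS}. The gain comes from splitting these trees in batches, so that the costs charged to an arc telescope. Our lower bound counts additions in the spirit of the semigroup model of Fredman~\cite{Fre} and Yao~\cite{Yao85}, and averages over random inputs as in~\cite{Yao77}. In that model the sums to be computed are prescribed. Here the algorithm chooses them, and the main task is to build inputs that leave it no cheap choice.

\section{Notations and Preliminaries}

\paragraph{$M$-graphs and $M$-fibrations.} We follow~\cite{BVM}. Let $(M,\oplus,0)$ be a commutative monoid. An \emph{$M$-graph} $G$ is a finite directed graph, possibly with loops and parallel arcs, in which each arc $a$ has a label $\lambda(a)\in M$. It is \emph{simple} if it has no parallel arcs. We write $N$ for its set of nodes, $n\ge2$ for their number, $m$ for the number of arcs and $d\ge 2$ for an upper bound on the in-degrees. Logarithms are in base $2$.

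A graph morphism $G\to H$ is an \emph{$M$-fibration} if, whenever a node $x$ is mapped to the target of an arc $\bar a$, the labels of the arcs that enter $x$ and are mapped to $\bar a$ add up to $\lambda(\bar a)$. It is \emph{minimal} if it is surjective on nodes and arcs, and every surjective $M$-fibration out of $H$ is an isomorphism.

\paragraph{Equitable partitions.} For $C\subseteq N$ and $x\in N$, let $G(C,x)$ be the set of arcs from $C$ to $x$, and let $W(C,x)$ be the sum of their labels. A partition of $N$ is \emph{equitable} if, for each of its parts $C$, the function $W(C,\cdot)$ is constant on every part. The same then holds when $C$ is a union of parts. For an equitable partition $\Pi$, the simple $M$-graph $G/\Pi$ has the parts as nodes. It has an arc from $C$ to $D$ whenever $G$ has one, and the label of this arc is $W(C,x)$ for any $x\in D$.

\begin{theorem}[{\cite[Lemma~4.1, Theorem~4.1 and its proof]{BVM}}]\label{thm:bvm}
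Every $M$-graph $G$ has a coarsest equitable partition $\Pi_G$. The projection $\mu_G$ of $G$ onto $\hat G=G/\Pi_G$ is a minimal $M$-fibration, and every minimal $M$-fibration of $G$ is $\mu_G$ followed by an isomorphism.
\end{theorem}

The graph $\hat G$ is the \emph{minimum base} of $G$.

\paragraph{Black-box algorithms.} We fix a total order on $M$, which need not be related to $\oplus$ in any way. A \emph{black-box algorithm} receives the underlying graph, a cell containing $0$ and, for each arc, a cell containing its label. It can copy cells, perform an \emph{addition} (store the sum of two cells in a cell), and perform a \emph{comparison} (learn whether the content of one cell is smaller than, equal to or larger than that of another). It has no other access to $M$. Running times refer to a random-access machine on which each of these operations takes constant time. Our lower bounds count only additions or comparisons; all other computation is free.

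\section{Splitters and bundles}

We start from the refinement scheme of~\cite{PT}, shown in Algorithm~\ref{alg:scheme}. An iteration of its loop is called a \emph{step}, and the set $S$ is the \emph{splitter} of that step.

\begin{algorithm}[ht]
\caption{Coarsest equitable partition}\label{alg:scheme}
\begin{algorithmic}[1]
\State $\Xi\gets\{N\}$; \ $\Pi\gets$ the partition of $N$ by the value of $W(N,\cdot)$
\While{some $C\in\Xi$ contains at least two parts of $\Pi$}
  \State take two of these parts, and let $S$ be the smaller one
  \State replace $C$ in $\Xi$ by $S$ and $C\setminus S$
  \State split each part of $\Pi$ by the \emph{key} $\kappa(x)=\bigl(W(S,x),W(C\setminus S,x)\bigr)$
\EndWhile
\State \Return $\Pi$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:scheme}
\begin{enumerate}
\item Between steps, $W(C,\cdot)$ is constant on each part of $\Pi$, for every $C\in\Xi$.
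\item Algorithm~\ref{alg:scheme} returns $\Pi_G$.
\item Every node belongs to at most $\log n$ splitters.
\end{enumerate}
\end{proposition}
\begin{proof}
\noindent 1. This holds initially, and a step establishes it for the two new parts of $\Xi$.

\noindent 2. The partition $\Pi$ is always finer than $\Xi$, and each step adds a part to $\Xi$. So the algorithm stops with $\Pi=\Xi$, which is equitable by~1. Moreover, $\Pi_G$ is always finer than $\Pi$. This is true initially. If it is true before a step, then $S$ and $C\setminus S$ are unions of parts of $\Pi_G$, so $\kappa$ is constant on each part of $\Pi_G$ and it is still true afterwards.

\noindent 3. Since $|S|\le|C|/2$, the part of $\Xi$ containing a node at least halves whenever that node is in the splitter.
\end{proof}

For a cancellative monoid the second component of the key is redundant. In general it is not.

\begin{example}
Take $M=(\NN,\max,0)$, $C=\{u,v\}$ and $S=\{u\}$. Let the arcs from $u$ and $v$ to $x$ have labels $2$ and $1$, and let both arcs to $y$ have label $2$. Then $x$ and $y$ receive the same weight from $C$ and from $S$, but not from $C\setminus S$.
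\end{example}

We must therefore compute $W(C\setminus S,x)$ without scanning all the arcs that contribute to it. We shall use twice the following count, familiar from merging algorithms~\cite{BT}.

\begin{lemma}\label{lem:anc}
In a complete binary tree of height $H$, any $k\ge1$ leaves have in total at most $k(H-\lceil\log k\rceil+2)$ proper ancestors.
\end{lemma}
\begin{proof}
Fewer than $2k$ nodes have depth less than $\lceil\log k\rceil$. Each of the remaining $H-\lceil\log k\rceil$ levels of internal nodes contains at most $k$ of the ancestors.
\end{proof}

\begin{definition}[Bundle and sum tree]
A \emph{bundle} is a non-empty set $B=G(C,x)$ with $C\in\Xi$ and $x\in N$. Its \emph{weight} is $w(B)=W(C,x)$, its \emph{height} is $h(B)=\lceil\log|B|\rceil$, and its \emph{potential} is $\Phi(B)=|B|\,h(B)$. A \emph{sum tree} for $B$ is a complete binary tree of height $h(B)$ in which each arc of $B$ has its own leaf, holding its label, the other leaves hold $0$, and each internal node holds the sum of its children.
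\end{definition}

A sum tree has fewer than $2|B|$ leaves, it can be built with fewer than $2|B|$ additions, and its root holds $w(B)$. Each arc is linked to its leaf, and points to a record containing the size and the tree of its bundle.

\begin{lemma}\label{lem:split}
Let $B$ be the disjoint union of non-empty sets $B'$ and $B''$ with $|B'|\le|B''|$, and let $\delta=\Phi(B)-\Phi(B')-\Phi(B'')$. Given a sum tree for $B$ and a list of $B'$, we can replace the tree by sum trees for $B'$ and $B''$ in time $O(\delta)$, with at most $5\delta$ additions.
\end{lemma}
\begin{proof}
We have $|B'|\le 2^{h(B)-1}$, so $g=h(B)-h(B')\ge1$.

If $h(B'')<h(B)$, then $\delta\ge|B|$. We build both trees from scratch, with fewer than $2|B|$ additions, and release the old one.

If $h(B'')=h(B)$, then $\delta=g|B'|$. We build a new tree and a new record for $B'$, and leave the old ones to $B''$. In the old tree, we write $0$ in the leaves of $B'$ and recompute their ancestors level by level, each of them once. By Lemma~\ref{lem:anc}, the number of additions is at most
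\[
2|B'|+(g+2)|B'|\le 5g|B'|.
\]
In both cases the time, including the updating of pointers, is $O(\delta)$.
\end{proof}

We also have to group nodes by key. We use merge sort with removal of duplicates, as in multiset sorting~\cite{MS}, and count separately the comparisons between different keys. For positive $t_1,\dots,t_s$ with sum $t$, put
\[
F(t_1,\dots,t_s)=\sum_{i=1}^s t_i\log(t/t_i).
\]
This function is non-decreasing in each argument, because $\partial F/\partial t_i=\log(t/t_i)\ge0$.

\begin{lemma}\label{lem:sort}
Consider $t$ items whose distinct keys have multiplicities $t_1\ge\dots\ge t_s$, and let $F=F(t_1,\dots,t_s)$. The items can be grouped by key in time $O(t+F)$, with at most $4F$ comparisons between different keys.
\end{lemma}
\begin{proof}
Place the items in distinct leaves of a complete binary tree of height $\lceil\log t\rceil$. At each internal node, merge the sorted lists of groups of its two children, concatenating groups with equal keys. A merge that produces $v\ge1$ groups takes time $O(v)$. It makes at most $v-1$ comparisons between different keys, since each of them outputs a group which is not the last one. Now $v-1$ is at most the number of keys with index $i\ge2$ that occur in the merge. By Lemma~\ref{lem:anc}, the $i$-th key occurs in at most $t_i(\log(t/t_i)+3)$ merges. For $i\ge2$ we have $t_i\le t/2$, so this is at most $4t_i\log(t/t_i)$. Summing over $i\ge 2$, and noting that there are fewer than $2t$ merges, gives both bounds.
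\end{proof}

\section{Computing the minimum base of an $M$-graph}

We can now prove the effective form of Theorem~\ref{thm:bvm}.

\begin{theorem}\label{thm:upper}
There is a deterministic black-box algorithm that, for every commutative monoid $M$ and every $M$-graph $G$, computes the minimum base $\hat G$ and the fibration $\mu_G$ using
\begin{enumerate}
\item $O(m\log d)$ additions;
\item at most $2m+4n\log n$ comparisons;
\item time $O((n+m)\log n)$ and space $O(n+m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first merge parallel arcs by bucket sorting, adding up their labels. This takes linear time and at most $m$ additions, and changes neither $W$ nor $\hat G$. So we may assume that $G$ is simple, and in particular that $m\le n^2$.

We run Algorithm~\ref{alg:scheme}. A part of $\Pi$ is stored as a doubly linked list of nodes, with its size, and a part of $\Xi$ as a doubly linked list of parts of $\Pi$. Every node and every part of $\Pi$ points to the list containing it. We also keep a list of the parts of $\Xi$ that contain at least two parts of $\Pi$, and a sum tree for each bundle. Lines 2--4 then take constant time per step.

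The element $0$, and the weight of each bundle at the moment of its creation, are copied into a table. The bundles that ever occur at a given target are pairwise nested or disjoint, so the table has at most $2m+1$ entries. Keys are represented by pairs of references to the table, and are compared lexicographically. The initial partition is obtained by building the trees of the bundles $G(N,x)$ and applying Lemma~\ref{lem:sort} to the values $W(N,x)$.

A step is carried out in two phases. Call $x$ \emph{touched} if $G(S,x)\ne\emptyset$.

In the first phase we scan the arcs leaving $S$ and distribute them according to their bundles. For each touched $x$, this gives the bundle $B=G(C,x)$ and a list of $B_1=G(S,x)$. Let $B_2=B\setminus B_1$. If $B_2$ is empty, then $B$ remains a bundle, we leave its tree alone, and $\kappa(x)=(w(B),0)$. Otherwise we apply Lemma~\ref{lem:split}, and $\kappa(x)=(w(B_1),w(B_2))$. The lemma needs a list of the smaller set. If this is $B_2$, we obtain it by scanning $B$, in time $O(|B_1|)$.

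In the second phase we consider each $D\in\Pi$ that contains a touched node $x$. By Proposition~\ref{prop:scheme}(1), all untouched nodes of $D$ have key $(0,W(C,x))$, and both of its components are in the table. We apply Lemma~\ref{lem:sort} to the touched nodes of $D$, together with a single item standing for the untouched ones if there are any. Each group not containing this item is moved to a new part, and $D$ is discarded if it becomes empty.

This implements Algorithm~\ref{alg:scheme}, so at the end $\Pi=\Xi=\Pi_G$. Bucket sorting the arcs by the parts of their endpoints gives the arcs of $\hat G$ and the map $\mu_G$. The label of an arc of $\hat G$ is the weight of the bundle of any arc mapped to it. It remains to prove the three bounds.

\smallskip
\noindent 1. The initial trees cost at most $2m$ additions. The total potential of the bundles is initially at most $m\lceil\log d\rceil$, and it is never negative. By Lemma~\ref{lem:split}, all later additions number at most $5m\lceil\log d\rceil$.

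\smallskip
\noindent 2. Suppose that a part $D$ is divided into $D_1,\dots,D_s$, possibly with $s=1$. The multiplicities to which Lemma~\ref{lem:sort} is applied are at most $|D_1|,\dots,|D_s|$. Hence the corresponding value of $F$ is at most
\[
F(|D_1|,\dots,|D_s|)=|D|\log|D|-\sum_i|D_i|\log|D_i|.
\]
Over the whole run, including the initial division of $N$, these quantities telescope to at most $n\log n$. A comparison of keys compares at most one pair of unequal monoid elements, and does so only if the keys differ. So at most $4n\log n$ comparisons in $M$ have an outcome other than ``equal''.

To limit the remaining ones, we keep the table entries divided into classes of entries known to be equal. Two entries of the same class are declared equal without consulting $M$. When a comparison in $M$ finds two entries equal, their classes are merged, and this can happen at most $2m$ times.

\smallskip
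\noindent 3. Each table entry stores the name of its class, and a merge renames the smaller class. Thus a lookup takes constant time, and all merges take time $O(m\log n)$. By~1 and~2, the calls to Lemma~\ref{lem:split} take time $O(m\log n)$ (in-degrees are at most $n$), and the terms $F$ in Lemma~\ref{lem:sort} contribute $O(n\log n)$. The rest of a step takes time proportional to $|S|$ plus the number of arcs leaving $S$. By Proposition~\ref{prop:scheme}(3), this adds up to $O((n+m)\log n)$. Finally, the current bundles partition the arcs, so their trees occupy space $O(m)$, and all other structures have linear size.
\end{proof}

The order on $M$ is used only for grouping. The next proposition gives the price of doing without it.

\begin{proposition}\label{prop:equality}
Suppose that comparisons report only whether two elements are equal.
\begin{enumerate}
\item The minimum base can be computed in time $O(m\log n+n^2)$, with $O(m\log d)$ additions and at most $2m+\binom n2$ comparisons.
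\item For some monoid, every deterministic black-box algorithm computing $\Pi_G$ needs $\binom n2$ comparisons on some graph with $m=n$.
\end{enumerate}
\end{proposition}
\begin{proof}
\noindent 1. In place of Lemma~\ref{lem:sort}, compare each item with one representative of each group found so far. A comparison between different keys involves two nodes that are being separated in this step, so it occurs at most once for each pair of nodes. The rest of the previous proof is unchanged.

\noindent 2. Let $M=\{0,\top,e_1,e_2,\dots\}$, where any two non-zero elements add up to $\top$. Let $G$ consist of nodes $1,\dots,n$, with a loop labelled $e_i$ at node $i$. Every cell contains $0$, $\top$ or a copy of one label. If copies of the labels of $i$ and $j$ are never compared, the run is unchanged when the loop at $j$ is relabelled $e_i$. But this relabelling merges $i$ and $j$ in $\Pi_G$.
\end{proof}

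\section{A family of hard $M$-graphs}\label{sec:hard}

Algorithm~\ref{alg:scheme} keeps all weights up to date. Another algorithm might postpone some sums, or guess later splitters, and so save additions. We now build inputs on which this cannot help. They contain a large part, made of points of a finite plane, which loses one line at a time. To find the next line one has to evaluate many sums over the remaining points, and the loss of that line spoils many of the partial sums just used.

Fix a prime $p\ge160^2$ and an integer $r\ge1$. Let $P=\FF_p^2$ be the set of \emph{points}. A \emph{line} is one of the $p^2$ sets $\{(\xi,a\xi+b):\xi\in\FF_p\}$ with $a,b\in\FF_p$. A \emph{gate} is a pair $j=(L,i)$, where $L$ is a line and $1\le i\le r$; there are $k=rp^2$ gates. A set $R\subseteq P$ is \emph{large} if $|R|\ge p^2/2$.

Put $T=\lfloor p/2\rfloor$. Given a sequence of gates $\sigma=(j_1,\dots,j_t)$ with $0\le t\le T$, repetitions allowed, write $L_s$ for the line of $j_s$ and
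\[
R_s=P\setminus(L_1\cup\dots\cup L_s)\qquad(0\le s\le t).
\]
All the sets $R_s$ are large.

\begin{definition}[The graph $G$]
The nodes of $G$ are the points, two nodes $o$ and $z$, and two nodes $x_j,y_j$ for each gate $j$. The set $P\cup\{z\}$ and the sets $\{x_j,y_j\}$ are called \emph{sorts}. The arcs, labelled by formal symbols, are:
\begin{enumerate}
\item for each sort $\Gamma$, arcs from $o$ to the nodes of $\Gamma$, labelled $e_\Gamma$;
\item for each gate $j$ and point $u$, arcs $u\to x_j$ and $u\to y_j$, labelled $(j,\{u\})$;
\item for each gate $j$, an arc $z\to x_j$, labelled $\top$;
\item for each line $L$ and each $i<r$, arcs $x_{(L,i)}\to x_{(L,i+1)}$ and $y_{(L,i)}\to y_{(L,i+1)}$, labelled $\top$;
\item for each line $L$, arcs from $x_{(L,r)}$ to the points of $L$, and from $y_{(L,r)}$ to the nodes of $(P\cup\{z\})\setminus L$, labelled $\top$.
\end{enumerate}
\end{definition}

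This graph is simple, it has $2k+p^2+2$ nodes, and its in-degrees are at most $p^2+3$. It does not depend on $\sigma$. The sequence is hidden in the way labels are added.

\begin{definition}[The monoid $M_\sigma$]
For a gate $j$ and $\emptyset\ne R\subseteq P$, the pair $(j,R)$ is \emph{visible} if $R$ is not large, or if $j=j_s$ and $R\subseteq R_{s-1}$ for some $1\le s\le t$. The elements of $M_\sigma$ are $0$, $\top$, the symbols $e_\Gamma$ and the visible pairs. They are partially ordered as follows: $0$ is least, $\top$ is greatest, $(j,R)\preceq(j,R')$ when $R\subseteq R'$, and no other distinct elements are comparable. The sum is the least upper bound.
\end{definition}

Visibility is inherited by non-empty subsets, so least upper bounds exist. Explicitly, $(j,R)\oplus(j,R')$ is $(j,R\cup R')$ if this pair is visible, and $\top$ otherwise. Every other sum of two distinct non-zero elements is $\top$. Thus $M_\sigma$ is a finite idempotent commutative monoid, and it contains all the labels of $G$.

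\begin{proposition}\label{prop:hard}
The coarsest equitable partition of $G$ over $M_\sigma$ separates $x_{(L,r)}$ from $y_{(L,r)}$ if and only if $L\in\{L_1,\dots,L_t\}$.
\end{proposition}
\begin{proof}
Consider any equitable partition. The node $o$ is the only one with total in-weight $0$, so $\{o\}$ is a part. Because of the arcs leaving $o$, every other part lies within a sort. We show by induction on $s$ that $x_{(L_s,r)}$ and $y_{(L_s,r)}$ are separated. For $i<s$, the set $\{x_{(L_i,r)}\}$ is a part by the induction hypothesis. It sends weight $\top$ to the points of $L_i$ and weight $0$ to $z$. Hence the part $Z$ containing $z$ lies in $R_{s-1}\cup\{z\}$. Now $W(Z,x_{j_s})=\top$, whereas $W(Z,y_{j_s})$ is either $0$ or the visible pair $(j_s,Z\setminus\{z\})$. So $x_{j_s}$ and $y_{j_s}$ are separated, and the arcs of type~4 propagate the separation to the gate $(L_s,r)$.

For the converse, we exhibit an equitable partition that makes no other separation of this kind. Call a gate $(L,i)$ \emph{broken} if $(L,i')$ occurs in $\sigma$ for some $i'\le i$. Take $\{o\}$ as a part. Divide $\{x_j,y_j\}$ into singletons if $j$ is broken, and keep it whole otherwise. Divide $P\cup\{z\}$ according to membership in each of $L_1,\dots,L_t$, so that the part of $z$ is $R_t\cup\{z\}$.

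Two nodes in the same part receive the same weight from $\{o\}$. Suppose that they lie in $P\cup\{z\}$. If $(L,r)$ is not broken, both receive $\top$ from $\{x_{(L,r)},y_{(L,r)}\}$. If it is broken, then $L$ is one of the $L_s$, so both nodes lie on $L$ or neither does, and they receive equal weights from each of the two singletons.

Suppose instead that they are $x_j$ and $y_j$, where $j=(L,i)$ is not broken. If $i>1$, the gate $(L,i-1)$ is not broken either, and its part sends $\top$ to both. A part consisting only of points sends them the same labels. The part $R_t\cup\{z\}$ sends $\top$ to $x_j$. It also sends $\top$ to $y_j$, because $R_t$ is large and $j$ does not occur in $\sigma$. There are no other arcs into these nodes, so the partition is equitable.
\end{proof}

We need two facts about a uniformly random line $L$.

\begin{lemma}\label{lem:line}
If $R$ is large, then $\Pr[R\cap L=\emptyset]\le1/p$ and $\Pr[\,|R\cap L|<p/4\,]\le4/p$.
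\end{lemma}
\begin{proof}
The $p$ values $a\xi+b$ are uniform and pairwise independent. So $|R\cap L|$ is a sum of $p$ pairwise independent indicators, with mean $|R|/p\ge p/2$ and variance at most $p/4$. Both bounds follow from Chebyshev's inequality.
\end{proof}

The second fact is the source of the logarithm: in whatever way a large set has been assembled, a random line meets many of the intermediate sets. Put $h=\lfloor\frac12\log p\rfloor$, so that $2^h\le\sqrt p$.

\begin{lemma}\label{lem:spoil}
Let $\mathcal F$ be a family of non-empty subsets of $P$ in which every member with at least two points is the union of two strictly smaller members. Let $R\in\mathcal F$ be large. With probability at least $1-8/\sqrt p$, the line $L$ meets at least $hp/10$ members $Q\in\mathcal F$ with $Q\subseteq R$ and $|Q|\ge2$.
\end{lemma}
\begin{proof}
From each member with at least two points, draw arcs to two smaller members whose union it is. Take a spanning tree, rooted at $R$, of the members reachable from $R$. Its nodes are distinct subsets of $R$, each has at most two children, and $\{u\}$ is a leaf for every $u\in R$.

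For a node $Q$ of the tree, let $Y(Q)$ be the set of points $u$ such that $Q$ is an ancestor of $\{u\}$ at distance between $1$ and $h$. Then $Y(Q)\subseteq Q$, and $Y(Q)$ is empty if $Q$ is a singleton. At most $2^h$ leaves lie within distance $h$ below any node, so $|Y(Q)|\le2^h$. Each point of $R$ belongs to at most $h$ of the sets $Y(Q)$. All but at most $2^h$ of them have depth at least $h$, and so belong to exactly $h$ of these sets.

Let $c_Q=|Y(Q)\cap L|$ and $U=\sum_Q\binom{c_Q}{2}$. For an integer $c\ge0$, the quantity $c-\binom c2$ is at most $1$, and it vanishes when $c=0$. Hence the number of sets $Y(Q)$ met by $L$ is at least
\[
\sum_Q c_Q-U\ \ge\ h\bigl(|R\cap L|-2^h\bigr)-U .
\]
Two distinct points both lie on $L$ with probability at most $p^{-2}$. Therefore
\[
\EE[U]\le \frac1{p^2}\sum_Q\binom{|Y(Q)|}{2}\le\frac1{p^2}\cdot\frac{2^h}{2}\cdot hp^2\le\frac{h\sqrt p}{2},
\]
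and Markov's inequality gives $\Pr[U>hp/8]\le4/\sqrt p$. By Lemma~\ref{lem:line}, with probability at least $1-8/\sqrt p$ we have both $U\le hp/8$ and $|R\cap L|\ge p/4$. In that case $L$ meets at least $h(p/8-\sqrt p)\ge hp/10$ of the sets $Y(Q)$.
\end{proof}

\section{Optimality}

For each $p$ and $r$, fix a total order on all the symbols $0,\top,e_\Gamma,(j,R)$, with $0$ least, and order each $M_\sigma$ by restriction. The outcome of a comparison then depends only on the two symbols, and not on $\sigma$.

Let $M^*$ be the direct sum of the monoids $M_\sigma$ over all $p$, $r$ and $\sigma$; that is, the set of tuples with finitely many non-zero components, added componentwise. It is a countably infinite idempotent commutative monoid. Its summands are submonoids that share only $0$, so we can give it a total order extending all of theirs.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $d_0$ with the following property. Let $2\le d\le n$. Consider a randomized black-box algorithm that returns $\Pi_G$ with probability at least $2/3$ on every simple $M^*$-graph $G$ with at most $n$ nodes and in-degrees at most $d$. Then:
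\begin{enumerate}
\item if $d\ge d_0$, on some such graph it makes at least $c\,nd\log d$ additions in expectation;
\item if $n\ge d_0$, on some such graph it makes at least $c\,n\log n$ comparisons in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
\noindent 1. By Bertrand's postulate there is a prime $p$ with $\sqrt d/4\le p\le\sqrt d/2$, and $p\ge160^2$ if $d_0$ is large enough. Put $r=\lfloor n/(4p^2)\rfloor\ge1$, so that $n/8\le k\le n/4$. The graph $G$ of Section~\ref{sec:hard} then has at most $n$ nodes and in-degrees at most $d$. It suffices to prove a lower bound of order $kp^2\log p$.

Let $b$ be $100$ times the largest expected number of additions on $G$, over all the monoids $M_\sigma$. Stop the algorithm, with an arbitrary answer, before it exceeds $b$ additions. It now errs with probability at most $1/3+1/100<0.35$. We may assume that $b\le kp^3$, since otherwise there is nothing to prove.

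Choose gates $j_1,\dots,j_T$ independently and uniformly. For $0\le t\le T$, let $E_t$ be the run of the algorithm on $G$ over $M_{(j_1,\dots,j_t)}$. All these runs use the same random bits $\omega$. Thus $E_t$ is determined by $\omega,j_1,\dots,j_t$, and the later gates are independent of these data.

An addition \emph{forms} the pair $(j,R)$ if its operands are $(j,R')$ and $(j,R'')$ with $R'\cup R''=R$, whether or not its result is $\top$. For $t<t'$, two symbols have the same sum in the monoids of $E_t$ and $E_{t'}$, unless their addition forms a pair
\begin{equation}\label{eq:reveal}
(j_s,R)\qquad\text{with $t<s\le t'$, $R$ large and $R\subseteq R_{s-1}$.}
\end{equation}
Consequently, an initial segment of $E_t$ that forms no such pair is also an initial segment of $E_{t'}$, with the same symbols in all cells. Call $(j,R)$ a \emph{$t$-probe of $j$} if $R$ is large and $R\subseteq R_t$. Every pair as in~\eqref{eq:reveal} is a $t$-probe of $j_s$.

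Put $K=\lceil k/100\rceil\le k/50$ and fix $t<T$. We make three estimates.

\smallskip
\emph{Many gates are probed.} Let $A_t$ be the event that $E_t$ forms $t$-probes of at least $K$ different gates. If $A_t$ fails, then with conditional probability at least $1-1/100-1/p$ the gate $j_{t+1}$ is not among those probed, and $L_{t+1}\notin\{L_1,\dots,L_t\}$. In that case $E_t$ and $E_{t+1}$ coincide, but by Proposition~\ref{prop:hard} the correct answers differ. So one of the two runs errs. It follows that $1-\Pr[A_t]-1/100-1/p\le0.7$, and hence
\[
\Pr[A_t]\ge1/4 .
\]
For the next two estimates, condition on values of $\omega,j_1,\dots,j_t$ for which $A_t$ holds. Let $E_t^*$ be the shortest initial segment of $E_t$ that forms $t$-probes of $K$ gates, and let $J_t$ be the set of these gates.

\smallskip
\emph{The same additions occur in $E_T$.} For $t<s\le T$, consider the event that $E_t^*$ forms a pair $(j_s,R)$ with $R$ large and $R\subseteq R_{s-1}$. It requires $j_s\in J_t$, so its probability is at most $K/k\le1/50$. We can also bound it probe by probe. A fixed $t$-probe $(j,R)$ is such a pair only if $j_s=j$ and the lines $L_{t+1},\dots,L_{s-1}$ all miss $R$. By independence and Lemma~\ref{lem:line}, this has probability at most $k^{-1}p^{-(s-t-1)}$. As $E_t^*$ forms at most $b\le kp^3$ pairs, the event has probability at most $p^{4-(s-t)}$.

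Use the first bound for $s\le t+4$ and the second for $s\ge t+5$. The probability that the event occurs for some $s$ is at most $4/50+2/p\le1/10$. So, with probability at least $9/10$, the segment $E_t^*$ is an initial segment of $E_T$.

\smallskip
\emph{The next line meets many formed sets.} For $j\in J_t$, let $\mathcal F_j$ consist of the singletons of $P$ and of the sets $Q$ such that $E_t^*$ forms $(j,Q)$. A cell can hold a pair $(j,Q)$ with $|Q|\ge2$ only after that pair has been formed. Hence the first addition forming it expresses $Q$ as a union of two strictly smaller members of $\mathcal F_j$. Moreover, $\mathcal F_j$ contains a large subset of $R_t$.

Call $j$ \emph{good} if $E_t^*$ forms at least $hp/10$ pairs $(j,Q)$ with $Q\subseteq R_t$ and $Q\cap L_{t+1}\ne\emptyset$. By Lemma~\ref{lem:spoil}, each $j\in J_t$ is good with probability at least $1-8/\sqrt p$. By Markov's inequality, at least $K/2$ gates of $J_t$ are good with probability at least $1-16/\sqrt p\ge9/10$.

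\smallskip
Now remove the conditioning. Let $X_t$ be the number of distinct pairs $(j,Q)$ formed in $E_T$ with $Q\subseteq R_t$ and $Q\not\subseteq R_{t+1}$. The three estimates give
\[
\EE[X_t]\ \ge\ \frac14\cdot\frac45\cdot\frac K2\cdot\frac{hp}{10}\ =\ \frac{Khp}{100}.
\]
Since $R_0\supseteq R_1\supseteq\dots\supseteq R_T$, a pair is counted for at most one value of $t$. Each addition forms at most one pair, so $\sum_{t<T}X_t\le b$ in every outcome. Taking expectations,
\[
b\ \ge\ \frac{TKhp}{100}\ =\ \Omega(kp^2\log p)\ =\ \Omega(nd\log d).
\]

\smallskip
\noindent 2. Consider graphs with one loop at each of $n$ nodes and no other arcs. Here $\Pi_G$ groups the nodes by label. Since $M^*$ is infinite, we can choose one such input for each partition of the nodes, and there are at least $\lfloor n/2\rfloor!$ partitions. Truncate the algorithm as above, this time at $b$ comparisons, where $b$ is $100$ times their largest expected number on these inputs. For some value of the random bits, it is correct on more than half of the inputs. With these bits fixed it has at most $3^b$ possible outputs, so $b=\Omega(n\log n)$.
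\end{proof}

Since $m\le nd$, Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that the worst-case number of additions and comparisons needed to compute the minimum $M$-fibration is
\[
\Theta(nd\log d+n\log n),
\]
uniformly for $2\le d\le n$. (For $d<d_0$ the first term is $O(n)$, and part~2 of Theorem~\ref{thm:lower} suffices.) The upper bound holds for every monoid, and the lower bound for the single monoid $M^*$.

\section{Conclusions}

Over every commutative monoid whose elements can be added and sorted at unit cost, the minimum base can be computed in time $O((n+m)\log n)$. The number of monoid operations used by our algorithm is optimal, in the worst case and up to a constant factor, among all black-box algorithms. In terms of $n$ and $d$, its running time is therefore optimal too when $d$ is bounded, and when $d\ge n^\delta$ for a fixed $\delta>0$. For intermediate degrees the time spent scanning arcs may exceed the number of monoid operations, and we do not know whether it can be reduced to match.

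\end{document}
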